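\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}

\title{The size of the stable matching lattice in random\\ Student Project Allocation with a fixed number of lecturers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lattice of stable matchings in a random instance of the Student Project Allocation problem with lecturer preferences over students (\textsc{spa-s}). There are $n$ students, $n$ projects of capacity one, and a fixed number $k\ge2$ of lecturers. Each lecturer offers a fixed positive share of the projects and can supervise all of them. All preference lists are complete, independent and uniformly random. We prove that the expected number of stable matchings is $n^{\chi+o(1)}$. With high probability, $n^{\theta+o(1)}$ students have more than one stable project, and the lattice has height $n^{\max\{\theta-1/2,\,0\}+o(1)}$. The exponents $\chi$ and $\theta$ are given explicitly in terms of the Gamma function, and they reveal two phase transitions. Whatever the shares, $\theta=0$ for two lecturers and $0<\theta<1$ for three or more. For equal shares, the height is a positive power of $n$ exactly when there are at least six lecturers. Two lecturers with equal shares give $n^{1/4+o(1)}$ stable matchings on average.
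\end{abstract}

\section{Introduction}

Many allocation schemes pair two groups of agents who hold preferences over each other. The usual requirement is \emph{stability}: no two agents should both gain by leaving their assignments for one another. Gale and Shapley \cite{GS} showed that this can always be achieved in the Stable Marriage problem (\textsc{sm}) and in its many-to-one extension. In the \emph{Student Project Allocation problem with lecturer preferences over students} (\textsc{spa-s}), students rank projects, each project belongs to a lecturer, and lecturers rank students. Abraham, Irving and Manlove \cite{AIM} showed how to compute the student-optimal and lecturer-optimal stable matchings.

Ayegba, Olaosebikan and Manlove \cite{AOM} studied the distributive lattice that lies between these two matchings, and later described it by meta-rotations \cite{AOM2}. Their aim was to support algorithms that list the stable matchings, find the stable pairs, or select a fair stable matching. This raises the question of how large the lattice usually is. Its size governs the cost of enumeration, and the number of students with several stable projects measures how much the choice of a stable matching matters.

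What sets \textsc{spa-s} apart here is that all the projects of one lecturer share a single ranking of the students. Take $n$ students, $n$ projects and uniformly random lists. With one lecturer the stable matching is unique. With $n$ lecturers, each offering one project, we have the classical random instance of \textsc{sm}, where almost everyone has several stable partners. We determine what happens for each fixed number of lecturers.

\subsection{Related work}

Knuth \cite{Kn} expressed the expected number of stable matchings in a uniformly random instance of \textsc{sm} as an integral, and Pittel \cite{P89} proved that it is asymptotic to $e^{-1}n\ln n$. A typical agent has about $\ln n$ stable partners \cite{KMP,P92}. In contrast, almost all agents have a unique stable partner if the lists on one side are short \cite{IM}, or if the two sides have different sizes \cite{AKL}. Our instances are balanced and have complete lists, so neither of these explanations applies.

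Gimbert, Mathieu and Mauras \cite{GMM} reached the same conclusion when one side is uniformly random and all lists on the other side are close to one common ranking. They also bounded the expected number of stable pairs by $n(1+\ln n)$ in a setting that includes ours. Instances with a bounded number of distinct lists have been studied in the worst case \cite{BGR,CR}; two lists on one side already realise every finite distributive lattice \cite{CR}. For markets with transferable utility, Kanoria, Saban and Sethuraman \cite{KSS} related the size of the core to the number of agent types. We know of no earlier result that gives the order of any of the quantities below for a fixed number $k\ge2$ of independent rankings.

Our proofs borrow several ideas. Mauras \cite{Ma} used inclusion--exclusion over rotations to compute the probability that a given matching is optimal for one side, and our identity \eqref{eq:det} is of that kind. The link between cycles of random mappings, determinants and Green functions is familiar from the Markov chain tree theorem and Wilson's algorithm \cite{Wi}. Lemma~\ref{lem:scaling} adapts the entropy proof of uniqueness for matrix scaling, and Lemma~\ref{lem:middle} is an analogue of Szeg\H{o}'s limit theorem.

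\subsection{Our contributions}

We consider $n$ students, $n$ projects of capacity one, and a fixed number $k\ge2$ of lecturers, each offering a fixed positive share of the projects. Lecturer capacities do not bind, and all lists are complete, independent and uniform. Equivalently, this is a random instance of \textsc{sm} in which one side uses $k$ master lists. Theorem~\ref{thm:main} gives explicit exponents $\chi$ and $\theta$ such that:
\begin{itemize}
\item the expected number of stable matchings is $n^{\chi+o(1)}$;
\item with high probability, $n^{\theta+o(1)}$ students have more than one stable project, and there are $n+n^{\theta+o(1)}$ stable pairs;
\item with high probability, the lattice has height $n^{\max\{\theta-1/2,\,0\}+o(1)}$.
\end{itemize}
We always have $\theta<1$, so almost every student has a unique stable project. Moreover $\theta>0$ exactly when $k\ge3$. For equal shares, $\theta$ is the largest root in $[0,1)$ of
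\[
(k-1)\,\Gamma\!\left(\tfrac1k+\theta\right)\Gamma\!\left(\tfrac1k+1-\theta\right)=\left(1-\tfrac1k-\theta\right)\Gamma\!\left(\tfrac1k\right)^2 .
\]
It exceeds $1/2$ exactly when $k\ge6$, and $\chi=1/4$ when $k=2$.

The main step is a scaling law that holds in all stable matchings at once. Consider the students low in a lecturer's list, and for each of them the projects that would accept her. The split of these projects among the lecturers follows a Dirichlet distribution. A chain of students displacing one another then behaves, on a logarithmic scale, like a random walk with drift $k-2$.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines the model and the exponents. Section~\ref{sec:structure} proves the scaling law, and Section~\ref{sec:walk} analyses the resulting random walk. Section~\ref{sec:main} proves the main theorem and works out the case of equal shares. Section~\ref{sec:end} lists open problems.

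\section{Preliminary Definitions}\label{sec:prelim}

\subsection{The random model}\label{sec:model}

Fix $k\ge2$ and positive numbers $\alpha_1,\dots,\alpha_k$ with sum $1$. There are $n$ students and $n$ projects of capacity one. Lecturer $l\in\{1,\dots,k\}$ offers $m_l$ projects and has capacity $m_l$, where $m_l/n\to\alpha_l$. Each student ranks all projects and each lecturer ranks all students. These $n+k$ orders are independent and uniformly random.

With these capacities, a pair $(s,p)$ blocks a matching in the sense of \cite{AIM} exactly when two conditions hold: $s$ is unassigned or prefers $p$ to her project, and $p$ is empty or its lecturer prefers $s$ to the student holding it. Thus stability is that of \textsc{sm}, and every stable matching is perfect.

Let $\cM$ be the set of stable matchings. A pair is \emph{stable} if it lies in some member of $\cM$. Let $N$ be the number of stable pairs, and let $V$ be the number of students with more than one stable project.

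We write $L=\ln n$ and assume that $n$ is large. The letters $c$ and $C$ denote positive constants, which may change from line to line and may depend on $k$, the shares and other fixed parameters. \emph{With high probability} (whp) means with probability tending to $1$. The statement ``whp $Z=n^{\beta+o(1)}$'' means that $\ln Z/\ln n\to\beta$ in probability.

\subsection{Budgets and rotations}

Fix the lecturers' lists and a perfect matching $M$. Write $M(s)$ for the project of student $s$, and $M(l)$ for the set of students of lecturer $l$. Let $u_l(s)$ be the number of students in $M(l)$ whom $l$ ranks no higher than $s$. Put
\[
u(s)=(u_1(s),\dots,u_k(s)),\qquad d(s)=\sum_l u_l(s),\qquad b(s)=d(s)-1 .
\]
The \emph{level} of $s\in M(l)$ is $v(s)=u_l(s)$. So the students of $M(l)$ have levels $1,\dots,m_l$ from worst to best, and $v(s)\le d(s)$.

The \emph{budget} of $s$ consists of $M(s)$ and all projects whose lecturer prefers $s$ to their holder. It has $d(s)$ elements. The $b(s)$ other students who hold these projects are the \emph{targets} of $s$. Define a matrix $K$ by $K(s,z)=1/b(s)$ if $z$ is a target of $s$, and $K(s,z)=0$ otherwise. We add a subscript $M$ to these symbols when needed. None of them depends on the students' lists.

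The matching $M$ is stable if and only if every student holds her favourite project in her budget. In that case, draw an \emph{arrow} from each $s$ with $b(s)\ge1$ to the holder of her second favourite project in her budget. A cycle of arrows, together with the projects that its students hold, is a \emph{rotation exposed in $M$}. To \emph{eliminate} it, move each of its students to the project that her arrow points to.

Write $M\preceq M'$ if no student prefers $M'$ to $M$. We need only the classical theory for \textsc{sm}.

\begin{theorem}[{\cite[Sections 1.3 and 2.5]{GI}}]\label{thm:GI}
$(\cM,\preceq)$ is a distributive lattice, with least element $M_S$ and greatest element $M_L$. The join of two stable matchings gives each student the worse of her projects and each project the better of its holders. The rotations form a poset whose down-closed sets correspond, as an ordered set, to the stable matchings. The rotations exposed in $M$ are the minimal ones outside its closed set, and eliminating one adds it to that set. The pairs that lie in rotations are the stable pairs outside $M_L$, and each lies in exactly one rotation.
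\end{theorem}

Let $H$ be the number of rotations. It equals the height of the lattice, and $H\le n^2$. As we move up the lattice, budgets shrink, and the level of a student who keeps her project cannot rise.

For each rotation $\rho$, exactly one stable matching $M_\rho$ exposes $\rho$ and nothing else. Its closed set consists of all rotations other than $\rho$ and its successors. Every $M$ that exposes $\rho$ satisfies $M\preceq M_\rho$.

\begin{proposition}\label{prop:count}
\emph{(a)} Let $M\in\cM$ and let $R$ be a set of students. Exactly one stable matching agrees with $M$ on $R$ and exposes no rotation that avoids $R$.

\emph{(b)} At most $kx^2$ pairs $(s,p)$ lie in some $M\in\cM$ with $d_M(s)\le x$.
\end{proposition}

\begin{proof}
(a) Eliminating rotations that avoid $R$ for as long as possible gives one such matching. If $M'$ and $M''$ are two, their join agrees with both on $R$. If the join differed from $M'$, some rotation exposed in $M'$ would be eliminated on the way to it, and this would move a student of $R$. So the join equals $M'$, and likewise $M''$.

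(b) Such a student has level at most $x$ in $M_L$, so there are at most $kx$ of them. For one such $s$, choose $M$ with $d_M(s)\le x$ and with $M(s)$ as good as possible for her. If $M'\in\cM$ gives her a worse project $p'$, then the join of $M$ and $M'$ contains $(s,p')$. Hence $p'$ lies in her budget in $M$, which has at most $x$ elements.
\end{proof}

Given the lecturers' lists, a perfect matching $M$ is stable with probability $q(M)=\prod_s1/d(s)$. Condition on the list of each student $s$ down to $M(s)$, in any way that makes $M$ stable. The arrows are then independent, and their laws are the rows of $K$.

For a set $R$ of students, let $D(R)$ be the determinant of $I-K$ with the rows and columns in $R$ deleted. Distinct cycles of arrows are disjoint, so inclusion--exclusion over families of disjoint cycles gives
\begin{equation}\label{eq:det}
\Pr(\text{no cycle of arrows avoids }R)=D(R).
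\end{equation}
The \emph{weight} of a walk is the product of the entries of $K$ along it. For a substochastic matrix $Q$ we use the expansion $-\ln\det(I-Q)=\sum_{r\ge1}\tr(Q^r)/r$, where both sides may be infinite.

\subsection{The exponents}

Let $\psi=\Gamma'/\Gamma$, an increasing bijection from $(0,\infty)$ to $\mathbb R$. There is a unique positive vector $a=(a_1,\dots,a_k)$ such that
\[
\sum_l a_l=1\qquad\text{and}\qquad \psi(a_l)-\psi(a_j)=\ln(\alpha_l/\alpha_j)\quad\text{for all }l,j.
\]
Let $W=(W_1,\dots,W_k)$ have the Dirichlet distribution with parameter $a$. For complex $\sigma$ with $-\min_l a_l<\operatorname{Re}\sigma<1$, define a $k\times k$ matrix by
\[
A_{lj}(\sigma)=\frac{\E\big[W_l^{\sigma}W_j^{1-\sigma}\big]}{1-\sigma}
=\frac1{1-\sigma}\cdot
\begin{cases}a_l,& l=j,\\[2pt]
\dfrac{\Gamma(a_l+\sigma)\Gamma(a_j+1-\sigma)}{\Gamma(a_l)\Gamma(a_j)},& l\ne j.\end{cases}
\]
For real $\sigma$, let $\lambda(\sigma)$ be its Perron eigenvalue.

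\begin{definition}\label{def:exp}
Let $\theta$ be the largest $\sigma\in[0,1)$ with $\lambda(\sigma)=1$, and let
\[
\chi=\theta-\frac12-\frac1{2\pi}\int_{-\infty}^{\infty}\ln\big|\det(I-A(\mathrm i\xi))\big|\,d\xi .
\]
\end{definition}

Put $f_{lj}(y)=e^y\,\E[W_l\one\{W_j\ge e^yW_l\}]$. Then $0\le f_{lj}\le1$ and $A(\sigma)=\int e^{-\sigma y}f(y)\,dy$. Write $f^{*r}$ for the $r$-fold matrix convolution of $f$.

\begin{proposition}\label{prop:exp}
\emph{(a)} We have $\lambda'(0)=2-k$. Also $\lambda<1$ on $(0,\theta)$ and $\lambda>1$ on $(\theta,1)$. If $k=2$ then $\theta=0$, and otherwise $0<\theta<1$.

\emph{(b)} $\chi-\theta=\sum_{r\ge2}\tr f^{*r}(0)/r$, and this number is positive and finite.

\emph{(c)} If $k=2$ then $\chi=a_1a_2$, where $\pi\cot(\pi a_1)=\ln(\alpha_2/\alpha_1)$.
\end{proposition}

\begin{proof}
(a) Every row of $A(0)$ equals $a$. Hence $\lambda(0)=1$ and
\[
\lambda'(0)=1+\sum_l\big(a_l\E\ln W_l-\E[W_l\ln W_l]\big)
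=1+\sum_l a_l\big(\psi(a_l)-\psi(1)-\psi(a_l+1)+\psi(2)\big)=2-k .
\]
The Perron eigenvalue of a matrix with log-convex entries is log-convex \cite{Ki}. So $(1-\sigma)\lambda(\sigma)$ is log-convex, and $\lambda$ is strictly log-convex. Finally, $\lambda(\sigma)\ge a_1/(1-\sigma)\to\infty$ as $\sigma\to1$.

(b) For $r\ge2$, Fourier inversion gives $\tr f^{*r}(0)=\frac1{2\pi}\int\tr A(\mathrm i\xi)^r\,d\xi$. Since $|A_{lj}(\mathrm i\xi)|\le a_j(1+\xi^2)^{-1/2}$, we have $|\tr A(\mathrm i\xi)^r|\le(1+\xi^2)^{-r/2}$. So we may divide by $r$ and sum under the integral. The real part of the summed integrand is $-\ln|\det(I-A(\mathrm i\xi))|-(1+\xi^2)^{-1}$, which gives the formula. The term $r=2$ is positive.

(c) The reflection formula for $\Gamma$ gives the equation for $a_1$, and also
\[
\det(I-A(\mathrm i\xi))=\frac{(a_1-\mathrm i\xi)(a_2-\mathrm i\xi)}{(1-\mathrm i\xi)^2}\cdot\frac{\sinh^2\pi\xi}{\sinh^2\pi\xi+\sin^2\pi a_1}.
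\]
As $\int\ln\frac{1+\xi^2}{a_l^2+\xi^2}\,d\xi=2\pi(1-a_l)$, the first factor contributes $1/2$ to $\chi$. Therefore $\chi=\frac1{2\pi}\int\ln(1+\sin^2\pi a_1/\sinh^2\pi\xi)\,d\xi$. This tends to $0$ with $a_1$, and its derivative in $a_1$ is
\[
\int_{-\infty}^{\infty}\frac{\sin2\pi a_1}{\cosh2\pi\xi-\cos2\pi a_1}\,d\xi=1-2a_1 .\qedhere
\]
\end{proof}

\section{Structural Properties of Random Stable Matchings}\label{sec:structure}

We first give a crude bound on the number of stable matchings (Lemma~\ref{lem:crude}). It allows a union bound over the whole lattice (Lemma~\ref{lem:regular}). The scaling law (Lemma~\ref{lem:scaling}) then follows by a deterministic argument. Throughout, set
\[
\Lambda=\lceil L^4\rceil,\qquad \eta=L^{-2},\qquad \omega=L^{3k+7},\qquad \Omega=\omega^2 .
\]

\begin{lemma}\label{lem:cycles}
Let $M$ be a perfect matching and let $2\le x\le n$. Suppose that the students choose arrows independently, and that $s$ chooses each of her targets with probability at most $4/b(s)$. Given the arrows of all students with $d(s)>x$, the expected number of cycles that contain a student with $d(s)\le x$ is at most $C\ln^2x$.
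\end{lemma}

\begin{proof}
At most $kx$ students have $d(s)\le x$. Divide those with a target into $O(\ln x)$ classes of the form $2^i\le b(s)<2^{i+1}$, and reveal their arrows class by class. All targets of class $i$ lie in a set $Y$ of at most $k2^{i+1}$ students.

Suppose that $r$ arrows of the class are still hidden. For each of their owners $s$, consider the students from whom the revealed arrows lead to $s$. These $r$ sets are disjoint, so one of them has at most $|Y|/r$ members in $Y$. Reveal the arrow of the corresponding student. It closes a cycle with probability at most $8k/r$. Now sum over $r$ and over the classes.
\end{proof}

\begin{lemma}\label{lem:crude}
Fix any lists for the lecturers. Let each student rank the projects in increasing order of independent exponential variables with rates in $[1/2,2]$. Then $\E|\cM|\le e^{CL^3}$.
\end{lemma}

\begin{proof}
Given that $M$ is stable, its arrows satisfy the hypothesis of Lemma~\ref{lem:cycles}, by the memoryless property. So, with conditional probability at least $1/2$, it exposes at most $CL^2$ rotations. Hence $\E|\cM|$ is at most twice the expected number of stable matchings that expose at most $CL^2$ rotations. A stable matching is determined by the rotations that it exposes, so that number never exceeds $(n^2+1)^{CL^2}$.
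\end{proof}

Equal rates give uniformly random lists. Write $Z\approx Q$ if $|Z-Q|\le\eta Q+\Lambda/\eta$.

\begin{definition}
A perfect matching $M$ is \emph{regular} if the following holds for every lecturer $l$ and every set $Y=Y_1\cap\dots\cap Y_k$, where each $Y_j$ is an interval of the list of lecturer $j$:
\begin{equation}\label{eq:regular}
|Y|\approx n\prod_j\frac{|Y_j|}{n}\qquad\text{and}\qquad |Y\cap M(l)|\approx\sum_{s\in Y}\frac{u_l(s)}{d(s)} .
\end{equation}
\end{definition}

Regularity depends only on $M$ and the lecturers' lists.

\begin{lemma}\label{lem:regular}
The expected number of stable matchings that are not regular is $o(1)$.
\end{lemma}

\begin{proof}
If $Z\approx Q$ fails, then $\beta Z-(e^\beta-1)Q\ge\Lambda$ for $\beta=\eta$ or $\beta=-\eta$. There are at most $n^{2k}$ choices for the positions of the intervals.

Consider the first condition, and call its two sides $Z$ and $Q$. The sets $Y_j$ are independent uniform sets of given sizes. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \cite[Theorem 4]{Ho}. Applying this to one $Y_j$ at a time gives $\E e^{\beta Z}\le e^{(e^\beta-1)Q}$. So the first condition fails somewhere with probability at most $2n^{2k}e^{-\Lambda}$. By Lemma~\ref{lem:crude}, such lists contribute $o(1)$ to $\E|\cM|$.

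Now fix the lecturers' lists, $Y$, $l$ and $\beta=\pm\eta$. Let $Z(M)$ and $Q(M)$ be the two sides of the second condition. In Lemma~\ref{lem:crude}, use rate $e^\beta$ when the student lies in $Y$ and the project belongs to $l$, and rate $1$ otherwise. In this model $M$ is stable with probability
\[
q(M)\,e^{\beta Z(M)}\prod_{s\in Y}\Big(1+(e^\beta-1)\frac{u_l(s)}{d(s)}\Big)^{-1}\ \ge\ q(M)\,e^{\beta Z(M)-(e^\beta-1)Q(M)} .
\]
These probabilities sum to at most $e^{CL^3}$. So the matchings that violate the condition have total $q$-value at most $2e^{CL^3-\Lambda}$. Summing over $Y$ and $l$ gives $o(1)$.
\end{proof}

\emph{For the rest of this section and throughout Section~\ref{sec:walk}, $M$ is regular. All estimates are uniform in $M$ and in the lecturers' lists.}

Let $\mu_l$ be the distribution of $u_l(s)$ for a uniformly random student $s$, and let $G_l(x)=\mu_l[0,x]$. Writing $|u|=\sum_lu_l$, define a measure on $[0,\infty)^k\setminus\{0\}$ by
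\[
\tau(du)=\frac{n}{|u|}\,\mu_1(du_1)\cdots\mu_k(du_k).
\]
Split each axis into $\{0\}$ and the intervals $((1+\eta)^{i-1},(1+\eta)^i]$ for $i\ge0$. This cuts the support of $\tau$ into $O(L^{3k})$ cells. On each cell, $u_l$ and $|u|$ are constant up to a factor $1+\eta$.

Each $u_j$ is monotone along the list of $j$. So \eqref{eq:regular} applies to the set of students whose vector lies in any given product of intervals $J$. Applying both conditions to the part of $J$ in each cell, and adding, gives
\begin{equation}\label{eq:counts}
\#\{s\in M(l):u(s)\in J\}=(1+O(\eta))\int_Ju_l\,d\tau+O(\omega/L).
\end{equation}
Now take $J=\{u_l>x\}$, and divide the estimate for each cell by a value of $u_l$ there before adding. The left side becomes $\sum_{x<r\le m_l}1/r$, up to a factor $1+O(\eta)$. Hence
\begin{equation}\label{eq:marginal}
\tau\{u_l>x\}=\ln(m_l/x)+O(1/L)\qquad(\omega\le x\le m_l).
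\end{equation}
At most $kx$ students have $\max_lu_l(s)\le x$, so \eqref{eq:regular} also gives
\begin{equation}\label{eq:corner}
n\prod_lG_l(x)\le Cx\qquad(x\ge\omega).
\end{equation}

\begin{lemma}\label{lem:tail}
For $\omega\le x\le x'$ we have $\tau\{\min u\le x,\ \max u>x'\}\le C(x/x')^c$.
\end{lemma}

\begin{proof}
For $\omega\le x\le n$, put
\[
\Phi(x)=\tau\{\max u>x\}-\ln(n/x),\qquad \Phi_l(x)=\tau\{u_l\le x<\max u\}.
\]
By \eqref{eq:marginal}, $\Phi_l=\Phi+O(1)$. Both functions are bounded for $x\ge m/2$, where $m=\min_lm_l$.

Let $\omega\le x\le m/2$, and put $\delta_l=\mu_l(x,2x]/G_l(2x)$. On the set $\{u_l\le2x<\max u\}$, changing $u_l$ changes $|u|$ by a factor of at most $2$. With \eqref{eq:corner}, this gives
\[
\tfrac12\delta_l\Phi_l(2x)\le\tau\{x<u_l\le2x<\max u\}\le2\delta_l\Phi_l(2x),
\qquad \tau\{x<u_l,\ \max u\le2x\}\le C\delta_l .
\]
These two measures add up to $\ln2+o(1)$ by \eqref{eq:marginal}. Therefore
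\begin{equation}\label{eq:delta}
\delta_l\Phi_l(2x)\le2\qquad\text{and}\qquad\delta_l\,(1+\Phi_l(2x))\ge c .
\end{equation}
Also
\[
\Phi(x)-\Phi(2x)=\tau\{x<\max u\le2x\}-\ln2\le C\sum_l\delta_l-\ln2 .
\]
This is always at most $C$. By \eqref{eq:delta}, it is negative once $\Phi(2x)$ exceeds a large constant. Induction downwards in $x$ shows that $\Phi$ is bounded above on $[\omega,n]$, and hence so is each $\Phi_l$.

Now \eqref{eq:delta} gives $\delta_l\ge c$. So $G_l(x)/G_l(x')\le C(x/x')^c$ for $\omega\le x\le x'\le n$. Finally,
\[
\tau\{u_l\le x,\ \max u>x'\}\le2\,\Phi_l(x')\,G_l(x)/G_l(x'),
\]
and we sum over $l$. For $x'>n$ there is nothing to prove.
\end{proof}

\begin{lemma}[Scaling law]\label{lem:scaling}
Let $x=x(n)$ be integers with $x/\omega\to\infty$ and $x/n\to0$. Let $s$ be uniformly random among the students of $M(l)$ with level at most $x$. Then $u(s)/x$ converges in distribution to $UW/W_l$, where $U$ is uniform on $[0,1]$ and independent of $W$.
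\end{lemma}

\begin{proof}
\textbf{Limit measures.} Rescale $\tau$ by the map $u\mapsto u/x$. By \eqref{eq:marginal}, the rescaled measures are locally bounded on $(0,\infty)^k$. Let $\tau_\infty$ be any subsequential vague limit. Then, for all $l,j$ and $0<w\le w'$:
\begin{enumerate}
\item[(i)] $\tau_\infty\{\min u\le w,\ \max u>w'\}\le C(w/w')^c$;
\item[(ii)] each marginal of $\tau_\infty$ is $du_l/u_l$;
\item[(iii)] $\int(\one\{u_l>w\}-\one\{u_j>w\})\,d\tau_\infty=\ln(\alpha_l/\alpha_j)$.
\end{enumerate}
Here (i) comes from Lemma~\ref{lem:tail}, while (ii) and (iii) come from \eqref{eq:marginal}. Lemma~\ref{lem:tail} ensures that no mass escapes from the sets $\{w<u_l\le w'\}$ and $\{u_j\le w<u_l\}$. In addition, $|u|\tau_\infty$ is a non-zero limit of product measures, so it is a product $\nu_1\otimes\dots\otimes\nu_k$.

Let $\tau_*$ have density $|u|^{-1}\prod_lu_l^{a_l-1}/\Gamma(a_l)$. In the coordinates $r=|u|$ and $u/|u|$, it is the product of $dr/r$ and the law of $W$. So it satisfies (i) and (ii). It satisfies (iii) because $\E\ln(W_l/W_j)=\psi(a_l)-\psi(a_j)$. We shall prove that $\tau_\infty=\tau_*$.

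\medskip\noindent\textbf{The density of $\tau_\infty$.} By (ii), $\nu_l(dw)=dw/(wS_l(w))$, where
\[
S_l(w)=\int\Big(w+\sum_{j\ne l}u_j\Big)^{-1}\prod_{j\ne l}\nu_j(du_j).
\]
This integral is finite for some $w$, and so for all $w>0$. The function $S_l(w)$ decreases and $wS_l(w)$ increases, so $\ln S_l$ is a Lipschitz function of $\ln w$. In the coordinates $y_l=\ln u_l$ we therefore have
\[
d\tau_\infty=e^F\,d\tau_*,\qquad F(y)=\sum_lg_l(y_l),\qquad\text{with every $g_l$ Lipschitz.}
\]
Put $\phi(r)=F(r,\dots,r)$. For a large constant $R$, (i) and (ii) show that both measures give the cube $[r-R,r+R]^k$ mass between $1/2$ and $2R$. As $F$ is Lipschitz, $\phi$ is bounded.

\medskip\noindent\textbf{Uniqueness.} Put $\Delta=\tau_\infty-\tau_*$. For a bounded interval $J=[r_1,r_2]$, define
\[
F_J(y)=\one\{y_1\in J\}\,\phi(y_1)+\sum_l\int_Jg_l'(r)\big(\one\{y_l>r\}-\one\{y_1>r\}\big)\,dr .
\]
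Both measures satisfy (ii) and (iii), so $\int F_J\,d\Delta=0$; the use of Fubini's theorem is justified by (i). On $J^k$ we have $F_J=F$. If all coordinates of $y$ lie below $J$, or all lie above it, then $F_J(y)=0$. In the remaining cases $[\min y,\max y]$ contains $r_1$ or $r_2$, and $|F_J(y)|\le C(1+\max y-\min y)$. Hence
\begin{equation}\label{eq:entropy}
0\le\int_{J^k}F(e^F-1)\,d\tau_*\le C\big(\beta(r_1)+\beta(r_2)\big),
\end{equation}
where
\[
\beta(r)=\int_{\min y\le r\le\max y}(1+\max y-\min y)\,d|\Delta| .
\]
By (i), $\beta$ is bounded, and the points with $\max y-\min y>R$ contribute at most $Ce^{-cR}$ to it. In particular, \eqref{eq:entropy} shows that $\int F(e^F-1)\,d\tau_*$ is finite.

For every $\delta>0$ we have $|e^F-1|\le\delta+C_\delta F(e^F-1)$. It follows that $|\Delta|([r-R,r+R]^k)\to0$ as $r\to\pm\infty$, for each fixed $R$. Hence $\beta(r)\to0$ as $r\to\pm\infty$. Letting $J$ grow in \eqref{eq:entropy} gives $F=0$.

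\medskip\noindent\textbf{Conclusion.} By \eqref{eq:counts}, the law of $u(s)/x$ converges vaguely to the restriction of $u_l\tau_*$ to $\{u_l\le1\}$. That restriction is the law of $UW/W_l$. Since it is a probability measure, the convergence holds in distribution.
\end{proof}

\section{The Displacement Walk}\label{sec:walk}

Let $(X_t)$ be the Markov chain on the students with transition matrix $K$. It stops at a student with no target. Let
\[
B=\{s:d(s)\le\Omega\}.
\]
Write $t_B$ for the first time $t\ge0$ with $X_t\in B$, and $t_x$ for the first time $t\ge1$ with $v(X_t)>x$. Our goal is to estimate $D(B)$. Lemmas~\ref{lem:escape} and~\ref{lem:drift} describe how the walk moves between levels, and Lemmas~\ref{lem:middle} and~\ref{lem:top} evaluate two factors of the determinant.

The targets of $s$ in $M(l)$ are the lowest students of $M(l)$. So, for $0<\sigma<1$,
\begin{equation}\label{eq:basic}
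b(s)\ge v(z)\ \text{ whenever }K(s,z)>0,\qquad\text{and}\qquad\sum_zK(s,z)v(z)^{-\sigma}\le Cd(s)^{-\sigma}.
\end{equation}
Lemma~\ref{lem:scaling} holds along every admissible sequence. Therefore, for any prescribed accuracy, there is an $\varepsilon>0$ such that it holds to that accuracy for all large $n$ and all $x$ with $\Omega/L\le x\le\varepsilon n$. We use it in this form too.

\begin{lemma}\label{lem:escape}
There is an $\varepsilon_0>0$ such that the following hold for $\Omega\le x\le\varepsilon_0n$.

\emph{(a)} Each $M(l)$ contains at least $cx$ students with $v(s)\le x/(3k)$ and with $u_j(s)\ge3x$ for all $j\ne l$.

\emph{(b)} From any start, the expected number of times $t<t_x$ with $b(X_t)\ge x/3$ is at most $C$.
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:scaling} at scale $\lfloor x/(3k)\rfloor$.

For (b), it is enough to show that from any $s$ with $b(s)\ge x/3$, the walk exceeds level $x$ within two steps with probability at least $c$. If $b(s)\ge2kx$, it does so in one step with probability at least $1/2$. Otherwise, some $M(l)$ contains at least $x/(3k)$ targets of $s$, so the walk moves to a student as in (a) with probability at least $c$. At least half of the targets of such a student have level above $x$.
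\end{proof}

For $0<\sigma<1$, let $(\gamma_l)$ be a positive right eigenvector of $A(\sigma)$, and put
\[
h(s)=\frac1{d(s)}\sum_l\gamma_l\,u_l(s)^{1-\sigma}.
\]
Then $c\,d(s)^{-\sigma}\le h(s)\le C\,d(s)^{-\sigma}$.

\begin{lemma}\label{lem:drift}
\emph{(a)} If $0<\sigma<\theta$, there is an $\varepsilon_\sigma>0$ such that every $s\notin B$ satisfies
\[
Kh(s)\le h(s)+Cn^{-\sigma}\one\{d(s)>\varepsilon_\sigma n\}.
\]

\emph{(b)} If $\theta<\sigma<1$, then $\E_s\sum_{t<t_B}d(X_t)^{-\sigma}\le C$ for every $s$.
\end{lemma}

\begin{proof}
Let $\Sigma_l(x)$ be the sum of $h$ over the students of $M(l)$ with level at most $x$. Since $h(s)\le Cv(s)^{-\sigma}$, we always have $\Sigma_l(x)\le Cx^{1-\sigma}$. The same bound gives uniform integrability in Lemma~\ref{lem:scaling}. So, for $x$ as in that lemma,
\begin{equation}\label{eq:sum}
\frac{\Sigma_l(x)}{x^{1-\sigma}}\to\E\Big[U^{-\sigma}W_l^\sigma\sum_j\gamma_jW_j^{1-\sigma}\Big]=\lambda(\sigma)\gamma_l .
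\end{equation}
We have $Kh(s)=\sum_l\Sigma_l(b_l)/b(s)$, where $b_l\in\{u_l(s)-1,u_l(s)\}$ counts the targets of $s$ in $M(l)$. Terms with $b_l=o(d(s))$ are negligible. Hence $Kh(s)/h(s)\to\lambda(\sigma)$ whenever $s\notin B$ and $d(s)=o(n)$. Part (a) now follows from Proposition~\ref{prop:exp}(a) and \eqref{eq:basic}.

For (b), choose $\varepsilon$ such that $Kh\ge(1+c)h$ when $\Omega<d\le\varepsilon n$. Choose $\kappa$ such that $h(s)\ge\kappa n^{-\sigma}$ implies $d(s)\le\varepsilon n$. Put $g=\max\{h-\kappa n^{-\sigma},0\}$. We claim that $Kg\ge g+c\,d^{-\sigma}$ outside $B$.

If $h(s)\ge\kappa n^{-\sigma}$, then $Kg(s)\ge Kh(s)-\kappa n^{-\sigma}\ge g(s)+ch(s)$. Otherwise $g(s)=0$ and $d(s)\ge cn$. For a small enough constant $\delta$, some $M(l)$ then contains at least $\delta n$ targets of $s$, and \eqref{eq:sum} gives $\Sigma_l(\delta n)\ge2\delta n\cdot\kappa n^{-\sigma}$. Hence $Kg(s)\ge\delta\kappa n^{-\sigma}\ge c\,d(s)^{-\sigma}$.

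This proves the claim. Since $0\le g\le C$, summing it along the walk up to time $t_B$ proves (b).
\end{proof}

Fix $0<\varepsilon\le\varepsilon_0$, and split the students outside $B$ into
\[
S=\{s\notin B:v(s)\le\varepsilon n\}\qquad\text{and}\qquad T=\{s:v(s)>\varepsilon n\}.
\]
Write $K_S$ for the restriction of $K$ to $S$.

\begin{lemma}\label{lem:middle}
$\det(I-K_S)=n^{-(\chi-\theta)+o(1)}$.
\end{lemma}

\begin{proof}
We expand $-\ln\det(I-K_S)$ over closed walks in $S$, and group them by their highest level. Use the windows $(x,ex]$ with $x=\varepsilon ne^{-i}\ge\Omega$ and $i\ge1$. There are $(1+o(1))L$ windows. Let $Z_r(x)$ be $1/r$ times the total weight of the closed walks of length $r$ whose highest level lies in $(x,ex]$.

The closed walks below all the windows stay at levels at most $x_0$, for some $x_0\in[\Omega,e\Omega)$. They have at most $kx_0$ starting points. Every student on them has $b\ge x_0/3$, so each step has weight at most $3/x_0$. By Lemma~\ref{lem:escape}(b), they contribute $O(1)$.

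Now fix a window. Rotating each closed walk so that it starts in the window gives
\begin{equation}\label{eq:window}
Z_r(x)=\sum_{z:\ x<v(z)\le ex}\E_z\left[\frac{\one\{t_{ex}\ge r,\ t_B\ge r\}\,K(X_{r-1},z)}{\#\{0\le t<r:v(X_t)>x\}}\right].
\end{equation}
By \eqref{eq:basic}, $K(X_t,z)\le x^{-1}\one\{b(X_t)\ge x\}$. So Lemma~\ref{lem:escape}(b) and the Markov property give
\begin{equation}\label{eq:long}
\sum_{r>r_0}Z_r(x)\le C\Pr(t_{ex}>r_0),
\end{equation}
where the walk starts uniformly in the window. In particular, each window contributes $O(1)$. We may therefore ignore the $O(\ln L)$ windows that do not satisfy $L\Omega\le x\le n/L$.

For the other windows, apply Lemma~\ref{lem:scaling} at the start and then one step at a time. For any fixed number of steps, the lecturers of the $X_t$ and the vectors $u(X_t)/x$ converge jointly to the following process. Its states are pairs $(l,y)$, where $y$ is the limit of $\ln(v(X_t)/x)$. At $(l,y)$, draw a fresh copy of $W$, so that the current vector is $e^yW/W_l$. Choose lecturer $j$ with probability $W_j$, and move to $(j,\,y+\ln(UW_j/W_l))$ with a fresh uniform $U$. The density of a move from $(l,y)$ to $(j,y')$ is $f_{lj}(y'-y)$.

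The successive lecturers in this process are independent with law $a$, and the mean increment is $-\lambda'(0)=k-2\ge0$. Watched at its visits to lecturer $1$, the coordinate $y$ is a non-degenerate random walk with non-negative mean. It is therefore almost surely unbounded above; for mean zero this is the Chung--Fuchs theorem. So the right side of \eqref{eq:long} tends to $0$ if we let $n\to\infty$ and then $r_0\to\infty$.

We have $Z_1(x)=0$. Fix $r\ge2$. After multiplication by $x$, the integrand in \eqref{eq:window} is bounded and almost surely continuous for the limit process. Also $\Pr(t_B<r)\to0$, because $\Omega=o(x)$. Averaging the last step over $W$ produces one more factor of $f$. Hence, with indices taken modulo $r$,
\[
Z_r(x)\to\sum_{l_0,\dots,l_{r-1}}\int\prod_{t=0}^{r-1}f_{l_tl_{t+1}}(y_{t+1}-y_t)\,\frac{\one\{y_0>0,\ \max_ty_t\le1\}}{\#\{t:y_t>0\}}\,dy .
\]
By cyclic symmetry, the fraction may be replaced by $\one\{0<\max_ty_t\le1\}/r$. By translation invariance, the limit is then $\tr f^{*r}(0)/r$. So each of these windows contributes $\chi-\theta+o(1)$, by Proposition~\ref{prop:exp}(b).
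\end{proof}

Let $T_0=\{s:\varepsilon n<v(s)\le2\varepsilon n\}$.

\begin{lemma}\label{lem:top}
\emph{(a)} $D(B)=n^{-\chi+o(1)}$.

\emph{(b)} Let $0<\sigma<\theta$ and $\varepsilon\le\min\{\varepsilon_0,\varepsilon_\sigma\}$. Every set $R$ of students satisfies
\[
\frac{|R\cap T_0|}{n}\,D(\emptyset)\le C\,\Omega^\sigma n^{-\sigma}D(R).
\]
\end{lemma}

\begin{proof}
For $s,z\in T$, let $P(s,z)$ be the probability that the walk from $s$ returns to $T$ before it meets $B$, and first does so at $z$. Taking a Schur complement gives
\[
D(B)=\det(I-K_S)\det(I-P).
\]
Lemma~\ref{lem:escape}(b) with $x=\varepsilon n$, together with \eqref{eq:basic}, gives $P(s,z)\le C/n$.

We also have $P(s,z)\ge c_0/n$ for all $z\in T_0$, where $c_0>0$ is a constant. To see this, let $Y_l\subseteq S$ be the set of students of $M(l)$ given by Lemma~\ref{lem:escape}(a). From $s\in T\cap M(l)$, the walk enters $Y_l$ with probability at least $c$. For $j\ne l$, all students of $Y_j$ and of $T_0\cap M(j)$ are targets of each student of $Y_l$. So the walk reaches $z$ through $S$, in two or three steps, with probability at least $c_0/n$.

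Let $\nu$ be the row vector that equals $c_0/n$ on $T_0$ and $0$ elsewhere. Its total mass $\delta$ is at least $c$. Put $Q=P-\one\nu$. This matrix is non-negative, its entries are at most $C/n$, and its row sums are at most $1-\delta$. Hence $\tr Q^r\le C(1-\delta)^{r-1}$, and so $c\le\det(I-Q)\le1$. The same holds for every principal submatrix of $Q$.

Let $\zeta=\sum_{r\ge0}P^r\one$, so that $\zeta(s)$ is the expected number of visits to $T$ before time $t_B$. By Lemma~\ref{lem:drift}(b), $1\le\zeta\le Cn^{\sigma'}$ for every $\sigma'\in(\theta,1)$. From $(I-Q)\zeta=(1+\nu\zeta)\one$ we obtain
\begin{equation}\label{eq:rankone}
\det(I-P)=\det(I-Q)\big(1-\nu(I-Q)^{-1}\one\big)=\frac{\det(I-Q)}{1+\nu\zeta}.
\end{equation}

Next let $0<\sigma<\theta$ and $\varepsilon\le\varepsilon_\sigma$. Start the walk in $T$ and stop it at time $\min\{t_B,t_{\varepsilon n}\}$. By Lemmas~\ref{lem:drift}(a) and~\ref{lem:escape}(b), the expected final value of $h$ is at most $Cn^{-\sigma}$. Since $h\ge c\,\Omega^{-\sigma}$ on $B$, the walk stops in $B$ with probability at most $C\Omega^\sigma n^{-\sigma}$. Hence $\zeta\ge c\,\Omega^{-\sigma}n^\sigma$, and \eqref{eq:rankone} gives
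\[
cn^{-\sigma'}\le\det(I-P)\le C\,\Omega^\sigma n^{-\sigma}.
\]
When $\theta=0$, we use the upper bound $1$ instead. As $D(B)$ does not depend on $\varepsilon$, we may let $\sigma$ and $\sigma'$ tend to $\theta$. Then (a) follows from Lemma~\ref{lem:middle}.

For (b), put $R'=R\cap T_0$. Let $P'$, $Q'$ and $\nu'$ be the restrictions to $T\setminus R'$. Since $(I-Q')^{-1}\one\le\one/\delta$,
\[
\det(I-P')=\det(I-Q')\big(1-\nu'(I-Q')^{-1}\one\big)\ge c\,\nu(R')/\delta\ge c\,|R'|/n .
\]
Also $D(B\cup R')=\det(I-K_S)\det(I-P')$. It remains to check that
\[
D(\emptyset)\,D(B\cup R')\le D(B)\,D(R).
\]
This follows from the expansion over closed walks, because a walk that avoids $B$ and meets $R'$ is a walk that meets $R$. To keep the sums finite, multiply $K$ by a factor less than $1$ and let that factor tend to $1$.
\end{proof}

\section{The Size of the Lattice}\label{sec:main}

We now return to the random instance. Lemma~\ref{lem:number} counts stable matchings. Lemmas~\ref{lem:upper} and~\ref{lem:lower} count stable pairs, and Lemmas~\ref{lem:length} and~\ref{lem:short} convert those estimates into bounds on the height. Sums over $M$ are taken with the lecturers' lists fixed, and then averaged over those lists.

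\begin{lemma}\label{lem:number}
$\E|\cM|=n^{\chi+o(1)}$.
\end{lemma}

\begin{proof}
Let $Z$ count the regular stable matchings $M$ in which every exposed rotation meets $B_M$. By \eqref{eq:det} and Lemmas~\ref{lem:regular} and~\ref{lem:top}(a),
\[
\E Z=\E\sum_{M\text{ regular}}q(M)D_M(B_M)=n^{-\chi+o(1)}\big(\E|\cM|-o(1)\big).
\]
So it suffices to show that $\E Z=n^{o(1)}$. The matching $M_L$ exposes no rotation and is whp regular. Hence $\E Z\ge1-o(1)$.

Given that $M$ is counted by $Z$, Lemma~\ref{lem:cycles} shows that it exposes at most $C\ln^2\Omega$ rotations with probability at least $1/2$. Each of these rotations contains one of the at most $k\Omega^2$ pairs in Proposition~\ref{prop:count}(b). A pair lies in at most one rotation, and the exposed rotations determine $M$. Therefore
\[
\E Z\le2(k\Omega^2+1)^{C\ln^2\Omega}=\exp\big(O((\ln L)^3)\big)=n^{o(1)}.\qedhere
\]
\end{proof}

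\begin{lemma}\label{lem:upper}
If $\theta<\sigma<1$, then whp $\sum_\rho\sum_{z\in\rho}v_{M_\rho}(z)^{-\sigma}\le\Omega^3$. Here $\rho$ ranges over all rotations and $z$ over the students of $\rho$.
\end{lemma}

\begin{proof}
Let $M$ be regular, let $0<\beta<1$, and put $\mathcal G=(I-\beta K)^{-1}$. Then
\[
\mathcal G(z,z)-1=\sum_{t\ge1}\beta^t\,{\Pr}_z(X_t=z).
\]
Split this sum according to whether $X_0,\dots,X_{t-1}$ meets $B$. By \eqref{eq:basic}, $K(s,z)\le Cv(z)^{\sigma-1}d(s)^{-\sigma}$. So Lemma~\ref{lem:drift}(b) shows that the walks which do not meet $B$ contribute at most $Cv(z)^{\sigma-1}$.

Cut each of the other walks at its last visit $y\in B$ before time $t$. Since $\mathcal G(z,y)\le\mathcal G(y,y)$, these walks contribute at most $\sum_{y\in B}\mathcal G(y,y)\,\varphi_y(z)$. Here
\[
\varphi_y(z)=\E_y\sum_{t<t_B^+}K(X_t,z),
\]
and $t_B^+$ is the first time $t\ge1$ with $X_t\in B$. By \eqref{eq:basic} and Lemma~\ref{lem:drift}(b), $\sum_zv(z)^{-\sigma}\varphi_y(z)\le C$. As $\sum_z1/v(z)\le CL$, we obtain
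\[
\sum_zv(z)^{-\sigma}\big(\mathcal G(z,z)-1\big)\le CL+C\sum_{y\in B}\mathcal G(y,y).
\]
Multiply by $\det(I-\beta K)$, apply Cramer's rule, and let $\beta\to1$. This gives
\[
\sum_zv(z)^{-\sigma}\big(D(\{z\})-D(\emptyset)\big)\le CL\,D(\emptyset)+C\sum_{y\in B}D(\{y\}).
\]

Now multiply by $q(M)$ and sum over regular $M$. By \eqref{eq:det}, $D(\{z\})-D(\emptyset)$ is the probability that there is exactly one cycle and that it contains $z$. So the left side becomes the expectation of the sum in the lemma, restricted to rotations with $M_\rho$ regular.

On the right side, $\sum_Mq(M)D_M(\emptyset)\le1$, since only $M_L$ exposes no rotation. The other sum is the expected number of pairs $(M,y)$ in which $M$ is regular and stable, $y\in B_M$, and no exposed rotation avoids $y$. By both parts of Proposition~\ref{prop:count}, there are at most $k\Omega^2$ such pairs. Markov's inequality and Lemma~\ref{lem:regular} complete the proof.
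\end{proof}

\begin{lemma}\label{lem:lower}
Whp $V\ge1$. If $0<\sigma_0<\theta$, then whp $V>n^{\sigma_0}$.
\end{lemma}

\begin{proof}
For a set $R$ of students, let $\mathcal A(M,R)$ be the event that $M$ is stable and agrees with $M_S$ on $R$. The students' lists down to their projects in $M$ determine all stable matchings $M'\preceq M$, and so they determine this event. Hence \eqref{eq:det} holds conditionally on $\mathcal A(M,R)$. With Proposition~\ref{prop:count}(a), this gives
\begin{equation}\label{eq:two}
\begin{aligned}
\sum_M\Pr(\mathcal A(M,R))\,D_M(\emptyset)&=\Pr(M_L\text{ agrees with }M_S\text{ on }R),\\
\sum_M\Pr(\mathcal A(M,R))\,D_M(R)&=1 .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:regular}, irregular matchings contribute $o(1)$ to these sums on average.

First let $R$ contain all the students. Then $D_M(R)=1$, while $D_M(\emptyset)\le D_M(B_M)=o(1)$ for regular $M$, because $\chi>0$. So $\Pr(V=0)=o(1)$.

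Next choose $\sigma\in(\sigma_0,\theta)$, and choose $\varepsilon$ as in Lemma~\ref{lem:top}(b). Let $R$ contain each student with probability $n^{-\sigma_0}$, independently of everything else. For each $M$ we have $|R\cap T_0|\ge cn^{1-\sigma_0}$, except with probability $\exp(-cn^{1-\sigma_0})$. By Lemma~\ref{lem:crude}, these exceptions contribute $o(1)$ to the first sum in \eqref{eq:two} on average.

For the remaining regular $M$, Lemma~\ref{lem:top}(b) gives $D_M(\emptyset)\le C\Omega^\sigma n^{\sigma_0-\sigma}D_M(R)$. So the probability that $M_L$ and $M_S$ agree on $R$ is $o(1)$. Given the instance, that probability equals $(1-n^{-\sigma_0})^V$, which is at least $1/4$ when $V\le n^{\sigma_0}$.
\end{proof}

\begin{lemma}\label{lem:length}
Whp no rotation has more than $\sqrt n\,L^6$ students.
\end{lemma}

\begin{proof}
Condition on $M$ being stable, and follow the arrows from a given student. Until the first repetition, this is the walk $(X_t)$. Give a step the type $(l,i)$ if it goes to $M(l)$ and the current student has at least $2^i$, but fewer than $2^{i+1}$, targets in $M(l)$.

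Given the past and its type, a step lands among the lowest $2^i$ students of $M(l)$ with probability at least $1/2$. It is then uniform among them. By the Chernoff and birthday bounds, the walk makes $r$ steps of a given type without a repetition with probability at most $e^{-cr}+e^{-cr^2/n}$, for large $r$.

There are $O(L)$ types, so a cycle with more than $\sqrt n\,L^6$ students uses some type at least $\sqrt n\,L^4$ times. Hence $M$ exposes such a cycle with probability at most $e^{-cL^8}$. Lemma~\ref{lem:crude} completes the proof.
\end{proof}

In the next lemma we identify each project with its current holder. For a set $Z$ of projects, put $\|Z\|_M=\sum_{z\in Z}v_M(z)^{-1/2}$. Call a cycle $\rho$ \emph{short in $M$} if $\|\rho\|_M\le\delta$, where now $\delta=L^{-5}$.

\begin{lemma}\label{lem:short}
Whp there is no stable matching from which $2\Lambda$ rotations can be eliminated in succession, each being short when it is eliminated.
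\end{lemma}

\begin{proof}
If $z$ is a target of $s$, then $b(s)\ge\max\{v(z),v(s)/2\}$. So, in any perfect matching,
\begin{equation}\label{eq:geo}
K(s,z)\le\frac{2}{\sqrt{v(s)v(z)}} .
\end{equation}
Run the walk from $z$ for as long as $\sum_tv(X_t)^{-1/2}\le\delta$, and add up the chances $K(X_t,z)$ of returning. By \eqref{eq:geo}, the short cycles through $z$ have total weight at most $2\delta\,v(z)^{-1/2}$. By Lemma~\ref{lem:cycles}, all cycles together have weight at most $CL^2$.

Consider a sequence $M_0,\dots,M_{2\Lambda}$, where $M_j$ arises from $M_{j-1}$ by eliminating a short cycle $\rho_j$. Let $Z_j$ be the set of projects in $\rho_1,\dots,\rho_j$. The level of a project cannot rise before it first changes hands, so $\|Z_j\|_{M_0}\le2\Lambda\delta\le1/2$. It follows that at most $\sqrt x/2$ members of $Z_j$ have level at most $x$ in $M_0$. Hence every project keeps at least half of its original level, and $\|Z_j\|_{M_j}\le4\Lambda\delta$.

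\medskip\noindent\textbf{Two kinds of step.} Say that step $j$ is of the \emph{first kind} if $\rho_j$ meets $Z_{j-1}$. Say that it is of the \emph{second kind} if $\rho_j$ avoids $Z_{j-1}$, but the arrow in $M_0$ of some student of $\rho_j$ points to a project that is no longer in her budget in $M_{j-1}$. Such a project lies in $Z_{j-1}$.

If step $j$ is of neither kind, then $\rho_j$ is already exposed in $M_0$. A matching that exposes $r$ rotations gives $2^r$ stable matchings. So, by Lemma~\ref{lem:crude}, whp no stable matching exposes more than $\Lambda$ rotations. It is therefore enough to exclude sequences in which at least $\Lambda$ steps are of the first or second kind.

\medskip\noindent\textbf{Counting sequences.} Fix $M_0$. Choose $\Lambda$ of the steps and prescribe a kind for each, leaving the others unrestricted. There are at most $3^{2\Lambda}$ such choices. Condition on $M_0$ being stable, and on given cycles $\rho_1,\dots,\rho_{j-1}$ being exposed in turn, with their prescribed kinds.

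These events are unchanged if a student permutes, in her list, the projects of her budget in $M_{j-1}$ other than her own. So a given cycle is exposed in $M_{j-1}$ with conditional probability equal to its weight. The expected number of choices for $\rho_j$ is then bounded as follows.
\begin{itemize}
\item For an unrestricted step it is at most $CL^2$.
\item For a step of the first kind it is at most $2\delta\|Z_{j-1}\|_{M_{j-1}}\le8\Lambda\delta^2$.
\item For a step of the second kind, the lists of the students of $\rho_j$ are conditioned only on $M_0$ being stable. By \eqref{eq:geo}, the additional requirement has probability at most $2\|\rho_j\|_{M_0}\|Z_{j-1}\|_{M_0}\le4\Lambda\delta^2$. It is also unchanged by the permutations above. So the expected number is at most $CL^2\Lambda\delta^2$.
\end{itemize}
The last two bounds are at most $CL^{-4}$. By Lemma~\ref{lem:crude}, the expected number of sequences is at most
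\[
e^{CL^3}\,3^{2\Lambda}\,(CL^2)^\Lambda\,(CL^{-4})^\Lambda=o(1).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and positive shares $\alpha_1,\dots,\alpha_k$. Consider the random instance of \textsc{spa-s} in Section~\ref{sec:model}, with $n$ students, $n$ projects of capacity one, non-binding lecturer capacities, and complete, independent, uniform lists. Let $\theta$ and $\chi$ be as in Definition~\ref{def:exp}. Then, as $n\to\infty$:
\begin{enumerate}
\item[(i)] the expected number of stable matchings is $n^{\chi+o(1)}$;
\item[(ii)] whp the number of students with more than one stable project is $n^{\theta+o(1)}$, and the number of stable pairs is $n+n^{\theta+o(1)}$;
\item[(iii)] whp the number of rotations, which is the height of the lattice, is $n^{\max\{\theta-1/2,\,0\}+o(1)}$.
\end{enumerate}
For $k=2$ we have $\theta=0$ and $\chi=a_1a_2$. For $k\ge3$ we have $0<\theta<1$ and $\chi>\theta$.
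\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:number}, and the final statements are Proposition~\ref{prop:exp}.

For (ii), Theorem~\ref{thm:GI} gives $V\le N-n=\sum_\rho|\rho|$. Levels are at most $n$. So, for each $\sigma\in(\theta,1)$, Lemma~\ref{lem:upper} gives $\sum_\rho|\rho|\le\Omega^3n^\sigma$ whp. The lower bound is Lemma~\ref{lem:lower}.

For (iii), Lemmas~\ref{lem:lower} and~\ref{lem:length} show that whp $H\ge\max\{1,\,V/(\sqrt n\,L^6)\}$. This is the required lower bound.

For the upper bound, eliminate all the rotations in some order, from $M_S$ to $M_L$. By Lemma~\ref{lem:short}, whp any $2\Lambda$ consecutive rotations include one that is not short when it is eliminated. Such a rotation $\rho$ has $\|\rho\|_{M_\rho}>L^{-5}$, because its levels are smallest in $M_\rho$. Take any $\sigma$ with $\max\{\theta,1/2\}<\sigma<1$. By Lemma~\ref{lem:upper}, whp
\[
H\le2\Lambda\Big(1+L^5\sum_\rho\|\rho\|_{M_\rho}\Big)\le2\Lambda\big(1+L^5\,\Omega^3\,n^{\sigma-1/2}\big).
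\]
Letting $\sigma$ decrease to $\max\{\theta,1/2\}$ completes the proof.
\end{proof}

\subsection{Example: equal shares}

Suppose that $\alpha_l=1/k$ for all $l$. Then $a_l=1/k$, and
\[
\lambda(\sigma)=\frac1{1-\sigma}\left(\frac1k+(k-1)\frac{\Gamma(\frac1k+\sigma)\Gamma(\frac1k+1-\sigma)}{\Gamma(\frac1k)^2}\right).
\]
By Proposition~\ref{prop:exp}(a), $\theta>1/2$ if and only if $\lambda(1/2)<1$. For $k=3,4,5,6,7$, the values of $\lambda(1/2)$ to two decimal places are $1.38$, $1.19$, $1.04$, $0.93$ and $0.83$. For $k\ge8$, the inequality $\Gamma(x+\frac12)\le\sqrt\pi\,\Gamma(x+1)$ gives
\[
\lambda(1/2)\le\frac2k+\frac{2\pi(k-1)}{k^2}<1 .
\]
So the height is a positive power of $n$ exactly when $k\ge6$. Table~\ref{tab:exp} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
Number of lecturers $k$ & 2 & 3 & 4 & 5 & 6 & 10\\ \hline
Exponent of $V$ and of $N-n$ & 0 & 0.265 & 0.398 & 0.480 & 0.536 & 0.658\\
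Exponent of $H$ & 0 & 0 & 0 & 0 & 0.036 & 0.158
\end{tabular}
\caption{Exponents for equal shares, with non-zero entries rounded.}\label{tab:exp}
\end{table}

For each fixed $\sigma\in(0,1)$ we have $\lambda(\sigma)\to0$ as $k\to\infty$. Hence $\theta\to1$, in keeping with the classical model. For $k=2$ we have $a_1=a_2=1/2$, and so $\E|\cM|=n^{1/4+o(1)}$. Two lecturers thus produce polynomially many stable matchings on average, although whp only $n^{o(1)}$ students are affected by the choice among them.

\section{Conclusion and Open Problems}\label{sec:end}

For balanced random instances of \textsc{spa-s} with a fixed number of lecturers, unit project capacities and non-binding lecturer capacities, we have found the exponents of the expected size of the lattice, of its typical height, and of the typical number of students with several stable projects. Several questions remain.
\begin{enumerate}
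\item Theorem~\ref{thm:main}(i) concerns the mean of $|\cM|$. What is its typical value? The two exponents need not agree.
\item What are the lower-order factors? For example, is $\E|\cM|$ asymptotic to a constant times $n^{1/4}$ for two lecturers with equal shares?
\item How fast must $k$ grow with $n$ before a positive fraction of the students have several stable projects?
\item What changes if lecturer capacities bind, if projects have larger capacities, or if the numbers of students and projects differ? Our proofs do not cover these cases.
\end{enumerate}

\end{document}
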